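# LeapFrog: A Round-Optimal Method for Parallel Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a parallel algorithm configurator must stop to look at its results. The configurator submits batches of solver runs whose timeouts are fixed in advance, and it pays for all the time these runs consume. The LeapsAndBounds method of Weisz et al. (2018) does not keep its guarantee in this model, because it aborts runs through a shared time budget. We determine the trade-off between the number of batches and the total work, exactly in the first and up to polylogarithmic factors in the second.

With $n$ configurations and work $c\,n\,\mathrm{OPT}/\delta$, where $c\ge\varepsilon^{-2}$, finding an $(\varepsilon,\delta)$-optimal configuration takes
$$\log_\rho \mathrm{OPT}+\log_2\log_c(c/\delta)+O(1)$$
batches, where
$$\rho=\max_{j\ge1}\big(c^{2^j-1}\delta\big)^{1/(2^{j+1}-j-2)}.$$
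The upper bound is achieved by LeapFrog, which tests many guesses of $\mathrm{OPT}$ at once and needs no upper bound on it. The lower bound holds even if such a bound is given and runs can be resumed. We also show that a shared budget removes the second term and raises $\rho$ to $c$, and can do no more.

## 1 Introduction

Choosing a good configuration for a solver takes many runs on sample instances, so the work is usually sent to a cluster. The simplest way to use a cluster is to submit a list of runs, each with a timeout, and wait. This is risky when runtimes are heavy-tailed. Long timeouts are needed to recognize a good configuration, and a bad configuration may use all of them in full.

Kleinberg et al. (2017) gave the first configurator with a near-optimal bound on its total work. Weisz et al. (2018) improved the bound with LeapsAndBounds, which also dispenses with a global runtime cap. Later methods adapt better to easy problems (Weisz et al., 2019, 2020; Kleinberg et al., 2019); see Schede et al. (2022) for a survey. All of them start and stop runs in response to other runs, and to our knowledge the amount of such feedback they need has not been studied.

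Section 7 of Weisz et al. (2018) calls LeapsAndBounds embarrassingly parallel, but its basic version keeps two forms of coordination. There is a barrier each time the guess of the optimal runtime is doubled, and between barriers the runs of each configuration draw on a common budget. The same paper treats the doubling factor as a parameter to be tuned. This suggests our question: *how much of this coordination is necessary, and how fast can the guess be allowed to grow?*

Limited adaptivity is well understood when all samples cost the same. One batch then finds a near-best of $n$ arms within a factor $\log n$ of the optimal cost, and about $\log^* n$ batches remove that factor (Agarwal et al., 2017). Here the cost of a sample is the quantity being measured, and the loss from having few batches is polynomial.

Our method borrows three ideas. Square-root recursions for batch sizes appear in parallel selection (Valiant, 1975) and batched bandits (Perchet et al., 2016; Gao et al., 2019). Dividing effort evenly among geometric scales goes back to Luby et al. (1993) and is used in Hyperband (Li et al., 2018). Screening configurations cheaply before measuring them accurately is used by Weisz et al. (2020). What is new is that the recursions at different scales are coupled, since progress at one scale determines what may be spent at all the others. We solve the coupled recursion and prove that no configurator outruns it.

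Section 2 describes the model and the results. Sections 3 and 4 present and analyze the algorithm, and Section 5 proves the lower bound. Section 6 treats shared budgets, and Section 7 concludes.

## 2 Problem Statement

We use the model of Weisz et al. (2018). There is a set $\mathcal N$ of $n$ configurations and a distribution $\Gamma$ over instances. Configuration $i$ takes time $R(i,J)\in[1,\infty]$ on instance $J$, so the minimum runtime $\kappa_0$ is our unit of time. For $J\sim\Gamma$, write
$$R(i)=\mathbb E\,R(i,J),\qquad R_\tau(i)=\mathbb E\min\{R(i,J),\tau\},\qquad \mathrm{OPT}=\min_iR(i)<\infty .$$
Throughout, $\varepsilon\in(0,1/3)$, $\delta\in(0,1/2]$ and $\zeta\in(0,1/2]$.

**Definition 1** (Kleinberg et al., 2017). Configuration $i$ is *$(\varepsilon,\delta)$-optimal* if, for some $\tau$, both $R_\tau(i)\le(1+\varepsilon)\mathrm{OPT}$ and $\Pr(R(i,J)>\tau)\le\delta$.

A configurator may sample instances freely, but learns about them only through runs. A run $(i,J,\tau)$ costs $\min\{R(i,J),\tau\}$, and reveals this value and whether the solver finished. In a *round*, the configurator chooses a finite batch of runs, using its own randomness and the outcomes of earlier rounds. Its *work* is the total cost of its runs.

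A configurator *succeeds in $r$ rounds with overhead $w$* on a problem if, with probability at least $1-\zeta$, it returns an $(\varepsilon,\delta)$-optimal configuration within $r$ rounds and with work at most $w\,n\,\mathrm{OPT}$.

Ignoring logarithms, the best overhead with unlimited rounds is $1/(\varepsilon^2\delta)$, and LeapsAndBounds attains it. Deleting its budget rule gives a method with about $\log_2\mathrm{OPT}$ rounds, but raises the overhead to $1/(\varepsilon\delta)^2$. The true trade-off is described by the following recursion, which Section 3 motivates.

**Definition 2** (Timetable). Fix $C\ge4/\delta$ and let $c=C\delta$. Set $\theta_0=1$ and $t_0(A)=A$ for $A>0$. For $k\ge1$, set
$$G_k=C\theta_{k-1},\qquad t_k(A)=\max\Big\{A,\sqrt{G_k\,t_{k-1}(A)}\Big\},\qquad \theta_k=\max\big\{1,\ \sup\{A:t_k(A)\ge A/\delta\}\big\}.$$
We call $A$

- *ripe after round $k$* if $t_k(A)\ge A/\delta$;
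- *affordable in round $k$* if $G_k\,t_{k-1}(A)\ge (A/(\varepsilon\delta))^2$.

For $\Lambda\ge1$, let $r_C(\Lambda)$ be the least $r\ge1$ such that $\Lambda$ is ripe after round $r-1$ or affordable in round $r$.

Theorem 8 shows that $r_C(\mathrm{OPT})$ rounds suffice for overhead $C+1/(\varepsilon^2\delta)$, up to logarithms. Theorem 11 shows that one round fewer does not suffice for an overhead polylogarithmically smaller than $C$. Lemma 4 evaluates $r_C$.

For a fixed number of rounds $r$ and problems with $\mathrm{OPT}\le\Lambda$, the optimal overhead is therefore, up to logarithms,
$$C_r(\Lambda)=\inf\{C\ge1/(\varepsilon^2\delta):r_C(\Lambda)\le r\}$$
(Corollary 12). For such $C$, being ripe after round $r-1$ implies being affordable in round $r$. Substituting into Definition 2 then gives
$$C_1(\Lambda)=\frac{\Lambda}{\varepsilon^2\delta^2},\qquad C_r(1)=\max\Big\{\frac1{\varepsilon^2\delta},\ (\varepsilon\delta)^{-2^r/(2^r-1)}\Big\},$$
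$$C_2(\Lambda)=\max\Big\{\frac1{\varepsilon^2\delta},\ \min\Big\{\frac{\Lambda}{(\varepsilon\delta)^{4/3}},\ \frac{\Lambda^{3/5}}{\varepsilon^{4/5}\delta^{8/5}},\ \frac{\Lambda^{1/2}}{\varepsilon\delta^2}\Big\}\Big\}.$$
In particular, for fixed $\varepsilon$, any fixed number of rounds loses a power of $1/\delta$, even when $\mathrm{OPT}$ is known up to a constant factor.

## 3 Algorithm

Consider a guess $A$ of $\mathrm{OPT}$, and ignore constants and logarithms. Suppose we know that $R_t(i)\le A$. Since $R_t(i)/t$ is nonincreasing in $t$, a run with timeout $t'>t$ costs at most $At'/t$ on average. Testing whether $R_{t'}(i)\le A$ takes $t'/A$ runs, and so costs $t'^2/t$. A budget of $G$ per configuration thus lets us raise the timeout from $t$ to $\sqrt{Gt}$. The guess is settled when its timeout reaches $A/\delta$.

The budget must never exceed $C\cdot\mathrm{OPT}$, so it can grow only as guesses are refuted. If all guesses up to $\theta_{k-1}$ have been refuted, we may spend $G_k=C\theta_{k-1}$.

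Handling the guesses one after another would restart the square-root recursion each time. LeapFrog instead advances every guess that the budget permits. The timeout of a guess is then a geometric mean of past budgets, with weights $1/2,1/4,\dots$. When $\delta$ is small these weights have an average delay of two rounds, which explains why the guess grows by about $\sqrt c$ per round and not by $c$.

Each guess $A$ has its own candidate set $\mathcal N_A$. A *measurement* $(A,t,\omega,\lambda)$ runs every $i\in\mathcal N_A$ with timeout $8t$ on
$$b=\lceil600\,\lambda t/(\omega^2A)\rceil$$
fresh instances, and records the average observed time $Q_{i,A}$. Let
$$\lambda_0=\log\frac{6n}{\zeta},\qquad \lambda_k=\log\frac{6nk(k+1)(1+\log_2C)}{\zeta}\quad(k\ge1).$$

> **Algorithm 1: LeapFrog**
>
> **Inputs:** $\mathcal N,\varepsilon,\delta,\zeta$, and $C\ge4/\delta$.
>
> **Initialize:** every guess $A\in\{1,2,4,\dots\}$ is live, and $\mathcal N_A=\mathcal N$.
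>
> **For** $k=1,2,\dots$:
>
> 1. Let $a$ be the smallest live guess.
> 2. *Closing round.* If $a$ is ripe after round $k-1$, perform the measurement $(a,a/\delta,\varepsilon,\lambda_0)$ and return $\arg\min_iQ_{i,a}$.
> 3. *Ordinary round.* Otherwise, submit one batch containing, for each live $A\le G_k$:
>    - the *final* measurement $(A,A/\delta,\varepsilon,\lambda_k)$, if $A$ is affordable in round $k$;
>    - the *pilot* measurement $(A,\min\{t_k(A),A/\delta\},1,\lambda_k)$, if it is not.
> 4. If some final measurement has $\min_iQ_{i,A}\le5A$, take the smallest such $A$ and return $\arg\min_iQ_{i,A}$.
> 5. Kill each measured guess with $\min_iQ_{i,A}>3A$. For the other measured guesses, delete from $\mathcal N_A$ every $i$ with $Q_{i,A}>7A$.

## 4 Theoretical Analysis

We first solve the timetable. We then define an event on which all measurements are accurate, and bound the rounds and the work on that event.

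### 4.1 Guarantees for the timetable

Unrolling Definition 2 gives
$$t_k(A)=\max_{0\le j\le k}\ A^{2^{-j}}\prod_{u=1}^jG_{k+1-u}^{\,2^{-u}}.\tag{1}$$

**Lemma 3.**

(a) The ratio $t_k(A)/A$ is continuous and nonincreasing in $A$. Hence ripeness and affordability pass from $A$ to all smaller values, and $t_k(\theta_k)\le\theta_k/\delta$. If $A\ge1$ is not ripe after round $k$, then $\theta_k\le A$.

(b) The quantities $t_k(A)$, $\theta_k$ and $G_k$ are nondecreasing in $k$.

(c) If $A\le G_k$, then $t_k(A)=\sqrt{G_kt_{k-1}(A)}\le G_k$. If $A>G_k$, then $t_k(A)=A$ and $A$ is not affordable in round $k$.

(d) For $x\ge1$, we have $r_{xC}(x\Lambda)\le r_C(\Lambda)$.

*Proof.* Part (a) follows from (1). For (b), note that $t_1\ge t_0$. If $t_k\ge t_{k-1}$ pointwise, then $\theta_k\ge\theta_{k-1}$, so $G_{k+1}\ge G_k$ and $t_{k+1}\ge t_k$. For (c), equation (1) and part (b) give $A\le t_{k-1}(A)\le t_k(A)\le\max\{A,G_k\}$.

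For (d), induction on $k$ shows that increasing $C$ decreases no $t_k$ or $\theta_k$. So multiplying $C$ by $x$ multiplies each $G_k$ by at least $x$. By (1), the new $t_k(x\Lambda)$ is at least $x$ times the old $t_k(\Lambda)$, and both stopping conditions are preserved. ∎

Define
$$\rho=\max_{j\ge1}\big(c^{2^j-1}\delta\big)^{1/(2^{j+1}-j-2)},\qquad k_0=\lfloor\log_2\log_cC\rfloor .$$

**Lemma 4.** The maximum is attained, and $\sqrt c<\rho<c$. For $k\le k_0$ we have $\theta_k=1$. For $k>k_0$ we have $\theta_k>1$ and $\rho^{k-k_0-2}\le\theta_k\le\rho^{k-k_0+1}$. Consequently,
$$\log_\rho\Lambda+k_0-1<r_C(\Lambda)<\log_\rho\Lambda+k_0+4 .$$

The proof is in Appendix A. As an example, take $C=1/(\varepsilon^2\delta)$. Then $\rho=\varepsilon^{-5/4}$ when $\delta=\varepsilon$, and $\rho\to1/\varepsilon$ as $\delta\to0$.

### 4.2 Good events

Let $E$ be the event that the following hold for every measurement $(A,t,\omega,\lambda)$ performed and every configuration $i$ in it:

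1. If $R_{8t}(i)\le8A$, then $|Q_{i,A}-R_{8t}(i)|\le\omega A/2$.
2. If $R_{8t}(i)>8A$, then $7A<Q_{i,A}\le2R_{8t}(i)$.

**Lemma 5.** $\Pr(E)\ge1-\zeta$.

*Proof.* Given the earlier rounds, $Q_{i,A}$ is an average of $b$ independent variables in $[0,8t]$.

In case 1 their variance is at most $64tA$, so Bernstein's inequality bounds the failure probability by $2\exp(-b\omega^2A/(523t))$. In case 2, the multiplicative Chernoff bounds for falling below $7/8$ of the mean or exceeding twice the mean give $2\exp(-bA/(128t))$. Both are at most $2e^{-\lambda}$.

In an ordinary round $a$ is not ripe, so $G_k\le Ca$ by Lemma 3(a). Hence at most $1+\log_2C$ guesses are measured. There is at most one closing round. A union bound completes the proof. ∎

### 4.3 Correctness and runtime

Fix $i^*$ with $R(i^*)=\mathrm{OPT}$, and let $A^*$ be the guess with $A^*\le\mathrm{OPT}<2A^*$.

**Lemma 6.** On $E$, the following hold at the start of each round $k$. The guess $A^*$ is live. For every live $A$, the set $\mathcal N_A$ contains every $i$ with $R(i)\le6A$, and all its members satisfy $R_{8t}(i)\le8A$ for $t=\min\{t_{k-1}(A),A/\delta\}$.

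*Proof.* If $R(i)\le6A$, then $Q_{i,A}\le6.5A$ in every measurement, so $i$ is never deleted. Likewise $Q_{i^*,A^*}\le2.5A^*$, so $A^*$ is never killed.

If $k=1$, or if $A$ was not measured in round $k-1$, then $t=A$ by Lemma 3(c) and the last claim is trivial. Otherwise $A$ was measured with timeout at least $8t$, and step 5 deleted every configuration violating the claim. ∎

**Lemma 7.** On $E$, the returned configuration is $(\varepsilon,\delta)$-optimal.

*Proof.* Suppose $i$ is returned under guess $A$, and let $\tau=8A/\delta$. We claim that $A\le A^*$ and $Q_{i,A}\le5A$.

In an ordinary round, the second inequality is the test in step 4. If we had $A>A^*$, then $A^*$ would also be affordable and would pass this test, contradicting the choice of $A$.

In a closing round, $A=a\le A^*$. Since $a$ is ripe, Lemma 3(c) shows that it was measured with timeout $\tau$ in the previous round. It survived step 5, so some member of $\mathcal N_a$ has $R_\tau\le3.5a$. That member's new average is at most $4a$, which proves the claim.

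On $E$ it follows that $R_\tau(i)\le Q_{i,A}+\varepsilon A/2\le6A$. Markov's inequality gives $\Pr(R(i,J)>\tau)\le6A/\tau<\delta$. If $\mathrm{OPT}\ge6A$, we are done. Otherwise $i^*\in\mathcal N_A$, and
$$R_\tau(i)\le Q_{i^*,A}+\varepsilon A/2\le\mathrm{OPT}+\varepsilon A\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

**Theorem 8.** With probability at least $1-\zeta$, LeapFrog returns an $(\varepsilon,\delta)$-optimal configuration within $r=r_C(\mathrm{OPT})$ rounds, with work
$$O\Big(n\,\mathrm{OPT}\Big(\frac{\log(n/\zeta)}{\varepsilon^2\delta}+\lambda_r\,C\log C\,\log\log C\Big)\Big).$$
On the same event, the longest timeouts of the rounds sum to $O(C\,\mathrm{OPT}\log\log C)$.

*Proof.* Assume $E$. Correctness is Lemma 7.

Suppose round $r$ is reached. If $\mathrm{OPT}$ is ripe after round $r-1$, then so is $a$, and the round is a closing round. Otherwise $A^*$ is affordable in round $r$. Then either the round is a closing round or $A^*$ passes the test in step 4. In all cases the algorithm stops.

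Consider a measurement $(A,t,\omega,\lambda_k)$ in an ordinary round $k$. No live guess is ripe after round $k-1$, so $t\ge t_{k-1}(A)$. Lemma 6 then gives $R_{8t}(i)\le8At/t_{k-1}(A)$ for each $i\in\mathcal N_A$. On $E$, the work spent on $i$ is
$$b\,Q_{i,A}=O\Big(\frac{\lambda_k\,t^2}{\omega^2\,t_{k-1}(A)}\Big)=O(\lambda_kG_k).$$
The last step uses Lemma 3(c) for a pilot and affordability for a final measurement. The same facts give $t\le G_k$. So the round costs $O(n\lambda_kG_k\log C)$, and its timeouts are at most $8G_k$.

If round $K+1$ is ordinary, then $\theta_K\le a\le\mathrm{OPT}$. Lemma 4 gives $\theta_k\le\rho^{k-K+3}\theta_K$ for $k_0<k\le K$, and $\rho\ge2$. Bounding the last three terms by $\theta_K$, we get
$$\sum_{k\le K}\theta_k\le(k_0+6)\,\mathrm{OPT}.$$
Hence the budgets $G_k$ of the ordinary rounds sum to $O(C\,\mathrm{OPT}\log\log C)$.

Finally, by Lemma 6 a closing round costs $O(na\lambda_0/(\varepsilon^2\delta))$, and its timeout is $8a/\delta$. ∎

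For example, let $L=\log(1/(\varepsilon\delta))$ and suppose $\varepsilon L\le1/2$. With $C=1/(\varepsilon^2\delta L^2)$, LeapFrog meets the work bound of LeapsAndBounds up to a constant factor. It uses no shared budget, and its multiplier $\rho$ exceeds $1/(\varepsilon L)$.

## 5 A Matching Lower Bound

In this section runs may be paused and resumed for free, and the timeout of a resumed run means the total time it may reach.

Fix $\Lambda\ge1$ and $1\le r<r_C(\Lambda)$. Assume that $n>1000r^4$ and $\zeta\le1/(10r)$. Suppose, for a contradiction, that some configurator succeeds in $r$ rounds with overhead
$$w=C/(10^5r^5)$$
on every problem with $n$ configurations and $\mathrm{OPT}\le13r\Lambda$. We stop it after round $r$.

We prove two statements that feed each other. While the configurator keeps to the budgets of the timetable, it cannot explore most configurations faster than the timetable does. While it has not explored faster, it must keep to the budgets, because a fast configuration may still be hidden.

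### 5.1 Ladders and decoys

We define *ladders* $h=0,\dots,r$. Ladder $h$ has scale $A=\theta_h$ if $h<r$, and scale $A=\Lambda$ if $h=r$. Its steps $j=0,\dots,h$ have heights and probabilities
$$s_j=t_j(A),\qquad p_j=\min\{1,2A/s_j\},$$
except that the top step of ladder $r$ has $s_r=r\Lambda/\delta$ and $p_r=2\delta$. We suppress $h$ in this notation.

Since $\Lambda$ is not ripe after round $r-1$, Lemma 3 shows that $\theta_{r-1}\le\Lambda$, that the heights are nondecreasing, and that $1=p_0\ge\dots\ge p_h\ge2\delta$.

On each instance, a configuration on ladder $h$ has a *level* $V\in\{0,\dots,h\}$ with $\Pr(V\ge j)=p_j$. Levels are independent across configurations and sampled instances. For $0\le d\le h$, a *decoy of type $(h,d)$* has runtime $s_V$ if $V<d$, and runtime $\infty$ otherwise. A decoy fails to finish with probability at least $2\delta$, so it is never $(\varepsilon,\delta)$-optimal. There are $T=(r+1)(r+2)/2\le3r^2$ types.

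The *base problem* has $n-1$ decoys of independent, uniformly random types. It also has a *reference* configuration with the constant runtime
$$\mu=11r\Lambda+\sum_{j<r}(p_j-p_{j+1})s_j\le13r\Lambda,$$
where the sum is taken on ladder $r$.

Let $I$ be a uniformly random decoy. Write $P$ for the joint law of the base problem, the execution and $I$. Write $P_h$ for $P$ conditioned on $I$ having type $(h,h)$.

On events not involving $I$, the density of $P_h$ with respect to $P$ is $T/(n-1)$ times the number of decoys of type $(h,h)$. This density has variance at most $T/(n-1)$. So for every such event $F$,
$$|P_h(F)-P(F)|\le\tfrac12\sqrt{T/(n-1)}\le0.028/r.\tag{2}$$

### 5.2 Exposure and overspending

Let $g_j=2rw\,\theta_{j-1}=2r(w/C)G_j$. The configurator *overspends* in round $j$ if its work through round $j$ exceeds $2ng_j$.

A decoy on ladder $h$ is *exposed* in round $j\le h$ if that round gives it a timeout of at least $s_j$ on at least $M$ distinct instances of level at least $j$. Here $M=1$, except that $M=1/(80\varepsilon^2)$ when $j=h=r$.

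The timetable is built so that
$$\eta_j:=\frac{p_j}{p_{j-1}\,s_j\,M}\le\frac{160}{G_j}.\tag{3}$$
To check this, use $p_{j-1}\ge A/s_{j-1}$. For $j<r$ it gives $\eta_j\le2s_{j-1}/s_j^2\le2/G_j$. For $j=r$ it gives $\eta_r\le160(\varepsilon\delta)^2t_{r-1}(\Lambda)/\Lambda^2$, and (3) follows because $\Lambda$ is not affordable in round $r$.

**Lemma 9.** Let $1\le j\le h\le r$. Under $P_h$, the probability that $I$ is first exposed in round $j$ and that no overspending occurs through round $j$ is at most $\varphi:=0.042/r^2$.

*Proof.* Fix a decoy $i$. Let $X_i$ be the event that $i$ has type $(h,h)$, is first exposed in round $j$, and no overspending occurs through round $j$.

We compare the executions in which $i$ has type $(h,h)$ and type $(h,j-1)$. Condition on the configurator's randomness, on the types and runtimes of all other configurations, and on the truncated levels $\min\{V,j-1\}$ of $i$. This determines the second execution. Let $W_i$ and $W_{-i}$ be its work through round $j$ on $i$ and on the other configurations, respectively.

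Suppose $i$ is not exposed before round $j$. Then each of its earlier runs on an instance of level at least $j-1$ had timeout below $s_{j-1}$, and timed out under both types. By induction over rounds, the two executions submit the same batches through round $j$. In particular they spend the same work $W_{-i}$ on the other configurations.

Let $Z$ count the instances of level at least $j-1$ on which round $j$ gives $i$ a timeout of at least $s_j$. Under type $(h,j-1)$ none of these runs finishes, so $W_i\ge Zs_j$. Under type $(h,h)$, each of these instances has level at least $j$ with conditional probability $p_j/p_{j-1}$. By Markov's inequality, $i$ is exposed in round $j$ with conditional probability at most $\min\{1,\eta_jW_i\}$.

The two types are equally likely. So, with $W_i$ and $W_{-i}$ now denoting the actual work under $P$,
$$P(X_i)\le\mathbb E\big[\mathbf 1\{W_{-i}\le2ng_j\}\min\{1,\eta_jW_i\}\big].$$
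Sum the integrand over $i$. If the indicator equals one for some $i$, that term is at most $1$ and the other terms total at most $2ng_j\eta_j$. By (3), the probability in the lemma is therefore
$$\frac{T}{n-1}\sum_iP(X_i)\le\frac{T}{n-1}\Big(1+\frac{640\,nrw}{C}\Big)\le\frac{0.003+0.0384}{r^2}.\qquad∎$$

**Lemma 10.** Under $P$, the configurator overspends in some round with probability at most $0.17$.

*Proof.* For $0\le k<r$, let $F$ be the event that it first overspends in round $k+1$. We bound $P_k(F)$.

Modify the problem by replacing the infinite runtimes of $I$ with $s_k$. The modified problem has
$$\mathrm{OPT}\le\sum_{j\le k}p_js_j\le2r\theta_k\le 13r\Lambda.$$
So on this problem the work exceeds $ng_{k+1}$ with probability at most $\zeta$.

If $I$ is not exposed through round $k$, the original and modified executions submit the same batches through round $k+1$. They then spend the same work $W_{-I}$ on the other configurations through that round. Hence $F$ implies one of three events.

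- $I$ is exposed by round $k$, with no overspending through round $k$. By Lemma 9 this has probability at most $k\varphi$.
- The modified execution has work above $ng_{k+1}$. This has probability at most $\zeta$.
- The total work exceeds $2ng_{k+1}$, while $W_{-I}\le ng_{k+1}$. At most one index can have this property, so the $P_k$-probability is at most $T/(n-1)\le\varphi$.

By (2), $P(F)\le r\varphi+\zeta+0.028/r\le0.17/r$. Summing over $k$ proves the lemma. ∎

### 5.3 The last round

**Theorem 11.** Let $C\ge4/\delta$, $\Lambda\ge1$, $1\le r<r_C(\Lambda)$, $n>1000r^4$ and $\zeta\le1/(10r)$. No configurator succeeds in $r$ rounds with overhead $C/(10^5r^5)$ on all problems with $n$ configurations and $\mathrm{OPT}\le13r\Lambda$. This holds even if it knows $\Lambda$ and can resume runs.

*Proof.* By Lemmas 9 and 10 and (2), the $P_r$-probability that $I$ is ever exposed is at most $0.042+0.17+0.028=0.24$.

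Form problems $+$ and $-$ by replacing each infinite runtime of $I$ according to an independent coin. The new runtime is $10s_r$ with probability $\frac12\pm\varepsilon$, and $s_r$ otherwise. Then $R(I)=\mu\pm18\varepsilon r\Lambda$, and $18\varepsilon r\Lambda>\varepsilon\mu$.

In problem $+$, the largest runtime of $I$ has probability above $\delta$, so no admissible cap lowers its mean. The reference is therefore the only $(\varepsilon,\delta)$-optimal configuration. In problem $-$, the reference is not $(\varepsilon,\delta)$-optimal. Both problems have $\mathrm{OPT}\le\mu\le13r\Lambda$. So the probabilities of returning the reference must differ by at least $1-2\zeta\ge0.8$.

Now condition on everything except the coins. If $I$ is never exposed in the base execution, both new executions submit the same $r$ batches as the base execution. Their output then depends on a fixed set of fewer than $1/(80\varepsilon^2)$ coins. The relative entropy between the two laws of one coin is
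$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le10\varepsilon^2.$$
By Pinsker's inequality, the conditional output laws are within total variation distance $1/4$. The two probabilities thus differ by at most $0.24+0.25<0.8$, a contradiction. ∎

**Corollary 12.** Let $\Lambda\ge13r$, $n>1000r^4$ and $\zeta\le1/(10r)$, and write $C_r=C_r(\Lambda)$. The least overhead achievable in $r$ rounds on all problems with $n$ configurations and $\mathrm{OPT}\le\Lambda$ is
$$\Omega\big(C_r/r^6\big)\qquad\text{and}\qquad O\big(C_r\log^2(C_r)\log(nr/\zeta)\big).$$

*Proof.* For the upper bound, apply Theorem 8 with $C=2C_r$.

For the lower bound, first suppose $C_r\ge26r/(\varepsilon^2\delta)$, and put $C=C_r/(26r)$. Lemma 3(d) gives $r_C(\Lambda/(13r))\ge r_{C_r/2}(\Lambda)>r$, so Theorem 11 applies.

Otherwise the sequential bound $\Omega(1/(\varepsilon^2\delta))$ of Kleinberg et al. (2017) suffices. We verify it for our notion of success. Take a reference with constant runtime $12-2\delta$. Give the other configurations independent runtimes $1$, $1/\delta$ and $10/\delta$, with probabilities $1-2\delta$, $\delta(1-2\varepsilon)$ and $\delta(1+2\varepsilon)$. Only the reference is $(\varepsilon,\delta)$-optimal, and it ceases to be so if the last two probabilities are swapped for any one configuration.

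Stop a configurator of overhead $w$ once its work reaches $12nw$. Some non-reference configuration then reaches time $1/\delta$ on at most $24w\delta$ instances in expectation. Swap its probabilities. The chain rule and Pinsker's inequality give $0.8\le\sqrt{120\,w\delta\varepsilon^2}$, so $w\ge1/(200\varepsilon^2\delta)$. ∎

## 6 The Value of a Shared Budget

In a *loose round*, the runs of each configuration may depend on the outcomes of other runs of that same configuration. Different configurations still exchange information only between rounds. A phase of LeapsAndBounds is a loose round. The next theorem shows that the optimal multiplier is now $c$, and that the term $k_0$ disappears. Part (a) is essentially LeapsAndBounds with a larger multiplier and a separate final measurement.

**Theorem 13.** Let $C\ge4/\delta$ and $c=C\delta$.

(a) The work bound of Theorem 8 can be achieved in $\max\{1,\lceil\log_c\mathrm{OPT}\rceil\}+1$ loose rounds.

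(b) If $n>100r$ and $\zeta\le1/(10r)$, no configurator succeeds in $r$ loose rounds with overhead $w=C/(1000r)$ on all problems with $n$ configurations and $\mathrm{OPT}\le6c^r$.

*Proof.* (a) In round $k$, perform the measurement $(A,A/\delta,1,\lambda_k)$ for every live $A\le c^k$. Abort a configuration once its total time in a measurement exceeds $7Ab$. Then apply step 5, whose decisions the aborts do not change. As soon as a measured guess survives, perform a closing round for the smallest survivor.

Correctness follows as in Lemmas 5–7. On $E$, measurements up to $c^k$ are performed only if $c^{k-1}\le A^*$. They cost $O(n\lambda_kc^k/\delta)=O(n\lambda_kCc^{k-1})$, and these costs sum geometrically.

(b) The base problem has a reference with runtime $6c^r$, and $n-1$ decoys. Independently on each instance, a decoy has runtime $\infty$ with probability $2\delta$, and runtime $1$ otherwise. For $0\le k\le r$, problem $k$ replaces $\infty$ by $c^k/\delta$ for a uniformly random decoy $I$. It has $\mathrm{OPT}\le3c^k$.

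Say that the base execution overspends in round $j$ if its work through that round exceeds $6nwc^{j-1}$. If it does not, at most $6nw/C$ decoys have received work $c^j/\delta$. Unless $I$ is among them, the execution on problem $j$ is identical through round $j$, and the other configurations behave identically in round $j+1$.

The three cases of Lemma 10 now bound the probability of a first overspend in any given round by $12w/C+\zeta+1/(n-1)$. So the executions on the base problem and on problem $r$ differ with probability at most
$$r\Big(\frac{12w}{C}+\zeta+\frac1{n-1}\Big)+\frac{12w}{C}<0.2 .$$
But the reference is the only correct answer in the first problem, and is incorrect in the second. ∎

## 7 Conclusions and Future Work

Both forms of coordination in LeapsAndBounds have a value that can be quantified. At overhead $c/\delta$, about $\log_c\mathrm{OPT}$ barriers are necessary even with shared budgets. Giving up the budgets adds $\log_2\log_c(c/\delta)$ rounds and lowers the multiplier from $c$ to $\rho$, which at most doubles the remaining rounds. One algorithm attains this trade-off for all values of $\mathrm{OPT}$ at once.

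Our upper and lower bounds on the work differ by polylogarithmic factors. The value of $\rho$ is therefore sharp only when $c$ is large compared with those factors, and closing the gap for constant $c$ remains open. Theorem 11 also needs many configurations, since the adversary uses a separate ladder for each round. We do not know the optimal multiplier for a small fixed $n$.

## A Proof of Lemma 4

Put $\gamma=\log c$, $\ell=\log(1/\delta)$, $\beta=\log\rho$ and $y_k=\log\theta_k$. For $1\le j\le k$, define the strictly increasing function
$$f_{k,j}(\alpha)=2^{-j}\ell+\sum_{u=1}^j2^{-u}(\alpha-y_{k-u}-\gamma).$$
By (1), $e^\alpha$ is ripe after round $k$ exactly when $f_{k,j}(\alpha)\le0$ for some $j$.

**The multiplier.** We have $\beta=\sup_j\beta_j$, where
$$\beta_j=\frac{(2^j-1)\gamma-\ell}{2^{j+1}-j-2},\qquad 2\beta_j-\gamma=\frac{j\gamma-2\ell}{2^{j+1}-j-2}.$$
The sequence $\beta_j$ stays below $\gamma$, tends to $\gamma/2$, and eventually exceeds $\gamma/2$. So the supremum is attained at some $j^*$, and $\gamma/2<\beta<\gamma$.

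Let
$$H_j=2^{-j}\ell+\sum_{u=1}^j2^{-u}(u\beta-\gamma).$$
Since $\sum_{u\le j}u2^{-u}=2-(j+2)2^{-j}$, we have $H_j\ge0$ for all $j\ge0$, and $H_{j^*}=0$. Also $H_j-H_{j-1}=2^{-j}(j\beta-\gamma-\ell)$, so $j^*\beta\le\gamma+\ell$. This gives $j^*\gamma-2\ell\le2\gamma$. As $2^{j+1}-j-2\ge2^{j-1}$, we obtain
$$2\beta-\gamma\le2^{2-j^*}\gamma.\tag{4}$$

**The first rounds.** If $y_0=\dots=y_{k-1}=0$, then $\min_jf_{k,j}(0)=2^{-k}(\ell+\gamma)-\gamma$. This is nonnegative exactly when $k\le k_0$. Hence $y_k=0$ for $k\le k_0$, and $y_k>0$ afterwards.

**Upper bound on $y_k$.** We use induction on $d=k-k_0\ge1$. Let $\alpha=(d+1)\beta$. Then $\alpha-y_{k-u}\ge u\beta$ for $u<d$, and $\alpha-y_{k-u}=(d+1)\beta$ for $u\ge d$. Therefore
$$f_{k,j}(\alpha)\ge H_j+\beta\sum_{u=d}^j2^{-u}(d+1-u).$$
The last sum is either empty or equal to $(j-d+1)2^{-j}$. So $f_{k,j}(\alpha)\ge0$ for every $j$, and $y_k\le\alpha$.

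**Lower bound on $y_k$.** We show by induction that $y_k\ge d\beta$, where now $d=k-k_0-2$. This is trivial for $d\le0$. For $d\ge1$, let $\alpha=d\beta$, so that $\alpha-y_{k-u}\le\beta\min\{u,d\}$.

If $k\ge j^*$, then $f_{k,j^*}(\alpha)\le H_{j^*}=0$. If $k<j^*$, use $\sum_{u\ge1}2^{-u}\min\{u,d\}=2-2^{1-d}$ together with (4):
$$f_{k,k}(\alpha)\le2^{-k}(\ell+\gamma)+(2\beta-\gamma)-2^{1-d}\beta\le2^{-k}\big(\ell+3\gamma-2^{k_0+2}\gamma\big)\le0 .$$
The last step holds because $2^{k_0+1}\ge\max\{2,\,1+\ell/\gamma\}$. In both cases $y_k\ge\alpha$.

**The number of rounds.** Let $k=k_0+2+\lceil\log_\rho\Lambda\rceil$. Then $\theta_k\ge\Lambda$ and $\theta_k>1$, so $\Lambda$ is ripe after round $k$. Hence $r_C(\Lambda)\le k+1<\log_\rho\Lambda+k_0+4$.

Conversely, let $r=r_C(\Lambda)$. If $\Lambda$ is affordable in round $r$, then $t_r(\Lambda)\ge\Lambda/(\varepsilon\delta)$. If it is ripe after round $r-1$, then $G_r\ge C\Lambda$, so $t_r(\Lambda)\ge\sqrt c\,\Lambda/\delta$. In both cases $t_r(\Lambda)>\Lambda/\delta$, and so $\theta_r>\Lambda\ge1$ by continuity. Thus $r>k_0$ and $\rho^{r-k_0+1}>\Lambda$. ∎
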